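# The easiest targets for Langevin MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin MCMC needs about $\sqrt d$ steps to sample a standard Gaussian in $\mathbb R^d$. We ask how much better it can do on the log-concave target that suits it best. For $h\le 1/L$, every smooth log-concave target needs $\Omega(d^{1/3})$ steps to converge in KL-divergence from warm starts, and an explicit strongly log-concave target needs only $\tilde O(d^{1/3})$. Among targets with condition number $\kappa\le d^{1/3}$, the best-case complexity at accuracy $\epsilon\in[1/d,1/10]$ is $\tilde\Theta(\sqrt{d/(\kappa\epsilon)})$, which decreases with $\kappa$. We also treat arbitrary convex potentials and arbitrary stepsizes. Up to logarithms, the largest stepsize that can give a small bias is $d^{-1/3}$ in KL-divergence, $d^{-1/4}$ in total variation, and $1$ in 2-Wasserstein distance.

## 1 Introduction

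Consider the task of sampling from a density $p^*\propto e^{-U}$ on $\mathbb R^d$, with $U$ convex. Langevin MCMC with stepsize $h$ repeats the update
$$x'=x-h\nabla U(x)+\sqrt{2h}\,\xi,\qquad \xi\sim N(0,I).\tag{1}$$
Its stationary distribution $\pi_h$ differs from $p^*$. This bias limits the stepsize, and so determines the cost of the algorithm.

Cheng and Bartlett [1] proved that (1) converges in KL-divergence, and deduced convergence in total variation and $W_2$. In their analysis, one stepsize serves all three distances. Their theorem for weakly convex $U$ also involves a parameter of the individual target: the largest $h'$ such that $W_2(\pi_h,p^*)$ stays below a given level for all $h\le h'$.

Convergence guarantees show that such thresholds are never too small. We ask how large they can be. Is there a log-concave target on which (1) is accurate with a dimension-free stepsize? If not, what is the best case, and is it the same for the three distances?

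One might expect the standard Gaussian to be the easiest target. We show that it is not, and we determine the best-case exponent for each distance.

## 2 Related Work

Nonasymptotic guarantees for (1) begin with Dalalyan [2] and Durmus and Moulines [3]. The KL bound of [1] was sharpened in [4] and extended beyond convexity in [5]. Better dependence on the stepsize was obtained under third-derivative assumptions in [6, 7]. Recently, Pedrotti and Whalley [8] showed that $\tilde O(\kappa\sqrt d/\epsilon)$ steps suffice in $W_2$ for every smooth, strongly convex potential.

The lower bounds that we know of come from particular targets, such as Gaussians and product measures [7, 9, 10]. They show that $\sqrt d$ is necessary in the worst case, but they leave open whether other targets are much easier. Nearly dimension-free bias bounds are known for structured targets in weaker, coordinatewise metrics [11]. The exponent $1/3$ also occurs for the Metropolis-adjusted algorithm on product targets [13], where it comes from the acceptance probability.

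Our proofs borrow several ideas. We study the KL-divergence along transport maps and along the interpolated chain, following [1, 5, 16]. Conditioning the discretization error on the current point, to gain an order in $h$, is taken from Mou et al. [6]. Altschuler and Talwar [12] used a reachability argument like ours for a flat potential. Shifting a measure to exploit the semiconvexity of the logarithm of a Gaussian convolution is in the spirit of Eldan and Lee [14]. Our total variation bound uses the thin-shell theorem of Klartag and Lehec [15].

## 3 Our Contribution

We prove lower bounds that hold for each log-concave target separately, and we construct targets that match them. Let $\sigma^2=\frac1d\operatorname{tr}\operatorname{Cov}(p^*)$.

**Table 1.** Largest $h/\sigma^2$ at which the bias is a small constant.

| | $TV$ | $W_2/\sigma$ | $KL$ |
|---|---|---|---|
| Standard Gaussian | $\Theta(d^{-1/2})$ | $\Theta(d^{-1/2})$ | $\Theta(d^{-1/2})$ |
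| Best log-concave target (this paper) | $\Theta(d^{-1/4})$ | $\tilde\Theta(1)$ | $\tilde\Theta(d^{-1/3})$ |

Section 6 treats the usual regime $h\le1/L$, where we also determine the best-case number of iterations in KL-divergence. Section 7 removes all assumptions on smoothness and stepsize, and completes the table. It also shows that halving the stepsize can increase the $W_2$ bias from a small constant to order $\sqrt d/\log^2d$.

All results concern the update (1) with a constant stepsize.

## 4 Definitions

The letters $c,C$ denote positive universal constants, and $d$ exceeds a universal constant. The potential $U:\mathbb R^d\to\mathbb R$ is convex. Where it is not differentiable, $\nabla U$ is a measurable choice of subgradient. We write $\pi_h$ for any stationary distribution of (1), and $p_{jh}$ for the law after $j$ steps from $p_0$. We let
$$F(\mu)=\mathrm{KL}(\mu\|p^*),\qquad \mathcal I(\mu)=\mathbb E_\mu\|\nabla\log(\mu/p^*)\|^2 .$$

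We call $U$ **$L$ smooth** if $\nabla U$ is $L$-Lipschitz. In that case $L\sigma^2\ge1$, by the Cramér–Rao inequality. If $U$ is also $m$ strongly convex, then $\sigma^2\le1/m$, and we set $\kappa=L/m$.

Let $L$ be the smallest smoothness constant of $U$. The **iteration complexity** $k(U,\epsilon)$ is the least $k$ for which some $h\le1/L$ gives
$$F(p_{jh})\le\epsilon\quad\text{for all } j\ge k\text{ and all } p_0\le2p^*.$$
The stepsize may be tuned with full knowledge of $U$.

### 4.1 Background on log-concave measures and entropy

We use Gaussian concentration, the Gaussian Poincaré inequality, Anderson's inequality and the Bakry–Émery criterion in their standard forms. We also use the following facts.

**(F1)** If $p^*$ is centered, then $p^*(\|x\|>z\sigma\sqrt d)\le Ce^{-cz}$. A one-dimensional marginal of $p^*$ with variance $\sigma_i^2$ has density at most $1/\sigma_i$ [17].

**(F2)** For every set $A$, $\mu(A)\le (F(\mu)+\log2)/\log(1/p^*(A))$. If $F(\mu)<\infty$, then $\mathbb E_\mu\|x\|<\infty$. Both follow from the variational formula for KL-divergence, the second using (F1).

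**(F3)** An isotropic log-concave $X\in\mathbb R^n$ satisfies $\operatorname{Var}\|X\|^2\le Cn$ [15, Theorem 1.1]. The same holds for centered log-concave $X$ with $\operatorname{Cov}X\preceq I$. Indeed, adding an independent centered Gaussian makes $X$ isotropic and cannot decrease this variance.

**(F4)** By geodesic convexity [16], $F(\mu)\le F(\mu')+\sqrt{\mathcal I(\mu)}\,W_2(\mu,\mu')$.

**(F5)** Let $U$ be $L$ smooth and strongly convex, with $h\le 1/L$ and $x_0\sim\pi_h$. Let $p_s$ be the law of $x_s=x_0-s\nabla U(x_0)+\sqrt{2s}\,\xi$. Then $F(p_s)$ is continuous on $[0,h]$, and on $(0,h)$ it satisfies [5, proof of Lemma 3]
$$\frac d{ds}F(p_s)=-\mathcal I(p_s)+\mathbb E\Big\langle\nabla\log\frac{p_s}{p^*}(x_s),\,\nabla U(x_s)-\nabla U(x_0)\Big\rangle .$$

## 5 Preliminary Lemmas

All lemmas are proved in Section 8.

### 5.1 The outward push

Let $P$ be an orthogonal projection of rank $n\ge5$, and let $Q_s\psi(x)=\mathbb E\psi(x+\sqrt{2s}\,\xi)$. Define
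$$\varphi(x)=\|Px\|,\qquad w=\nabla Q_h\varphi,\qquad \rho=Q_h(1/\varphi),$$
$$b=\tfrac h2(n-1)(n-3)\rho^3,\qquad Z=\langle\nabla U,w\rangle-\nabla\cdot w .$$

**Lemma 1.**

1. We have $\|w\|\le1$, $0\preceq\nabla w\preceq\rho P$, and $(\varphi^2+2hn)^{-1/2}\le\rho\le(hn)^{-1/2}$.
2. For $|\lambda|\le\frac12\sqrt{hn}$, the map $Id+\lambda w$ is a diffeomorphism, and $\log\det(I+\lambda\nabla w)\ge\lambda\nabla\cdot w-\lambda^2n\rho^2$.
3. We have $Q_h\varphi-\varphi\ge h\nabla\cdot w+hb$. Moreover, the update (1) satisfies
$$\mathbb E[\varphi(x')\mid x]\ge\varphi(x)+h\,(b(x)-Z(x)).\tag{2}$$

Our strategy has three steps.

1. The term $hb$ in (2) pushes the chain outward by about $h^2\sqrt d$ per step when $\sigma=1$, whatever $U$ is.
2. At stationarity, $Z$ must cancel this push. But $\mathbb E_\mu Z$ is the derivative of $F$ at $\mu$ in the direction $w$, and it vanishes at $\mu=p^*$.
3. A large derivative forces $F(\pi_h)$ to be large, provided that $F$ is smooth in the direction $w$.

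When $U$ is not smooth, the Gaussian noise in (1) supplies the smoothness needed for step 3.

**Lemma 2.** Let $\ell=\log(\pi_h/p^*)$ and $1\le\Lambda\le\sqrt n$. There are a set $G$ with $\pi_h(G^c)\le e^{-\Lambda^2/8}$ and a map $\Phi$ with $\Phi_\#(1_G\pi_h)\le e^3\pi_h$, such that on $G$,
$$Z\le K:=\frac{\Lambda}{\sqrt h}\big(2+|\ell|+|\ell\circ\Phi|\big).$$

### 5.2 Radial potentials

In our examples, $\nabla U(x)=g(\|x\|)\hat x$, where $\hat x=x/\|x\|$. Under $p^*$, the radius $r=\|x\|$ has density $e^{-V}$ with
$$V'(r)=g(r)-(d-1)/r.$$
In each example, $0\le r-hg(r)\le\alpha r+\text{const}$ for some $\alpha<1$. Hence $\pi_h$ exists, is unique and rotation invariant, and has Gaussian tails. It therefore suffices to compare the laws of the radius.

**Lemma 3.** For $y\ge0$, let $Y=\|ye_1+\sqrt{2s}\,\xi\|$ and $q_s(y)=\mathbb EY$.

1. $\mathbb Ee^{\theta(Y-q_s(y))}\le e^{s\theta^2}$ for all real $\theta$.
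2. $y^2+2s(d-1)\le q_s(y)^2\le y^2+2sd$.
3. $0\le q_s'\le1$ and $1-q_s'(y)\le4sd/y^2$. Also, $\operatorname{Var}(Y-\sqrt{2s}\,\xi_1)\le16s^2d/y^2$.
4. The density of $Y$ has total variation, and hence supremum, at most $\sqrt{2/s}$.

We write $M_s(r)=q_s(r-sg(r))$ for the mean radius after a step of size $s$ from radius $r$. We set $a=\sqrt d/2$.

## 6 Smooth Convexity Result

### 6.1 Theorem statement and discussion

**Theorem 1.** Let $U$ be convex, with smallest smoothness constant $L$.

1. For $h\le1/L$,
$$F(\pi_h)\ge\min\Big\{1,\ \frac{c\,dh^2}{L\sigma^6}\Big\}.$$
If $U$ is $m$ strongly convex, then also $F(\pi_h)\ge c\,dm^2h^2/\kappa$.
2. For $\epsilon\le1/10$,
$$k(U,\epsilon)\ge c\max\Big\{L\sigma^2,\ \sqrt{\frac d{\epsilon L\sigma^2}}\Big\}\ge c\Big(\frac d\epsilon\Big)^{1/3}.$$

**Theorem 2.** For $1\le\kappa\le d^{1/3}$, let
$$U_\kappa(x)=\tfrac12\|x\|^2+\tfrac{\kappa-1}2\big(\|x\|-\tfrac12\sqrt d\big)_+^2,$$
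which is $1$ strongly convex and $\kappa$ smooth. If $d^{-10}\le h\le c/\kappa$, then
$$F(\pi_h)\le C\,dh^2/\kappa .$$
If $1/d\le\epsilon\le1/10$, then $k(U_\kappa,\epsilon)\le C\sqrt{d/(\kappa\epsilon)}\,\log d$. The same number of steps suffices from every $p_0$ with $\mathbb E_{p_0}\|x\|^2\le2d$.

Since $L\sigma^2\le\kappa$, the two theorems combine, after rescaling, as follows.

**Corollary.** Minimize $k(U,\epsilon)$ over all $m$ strongly convex, $L$ smooth potentials.

1. If $\kappa\le d^{1/3}$ and $1/d\le\epsilon\le1/10$, the minimum is $\tilde\Theta(\sqrt{d/(\kappa\epsilon)})$.
2. If $\kappa\ge d^{1/3}$ and $\epsilon\le1/10$ is fixed, the minimum is $\tilde\Theta(d^{1/3})$.

Ill-conditioning helps because a stiff radial direction resists the outward push. The radius moves by about $h\sqrt d/\kappa$, which costs $dh^2/\kappa$ in KL-divergence. The stiffness is at most $1/h$, so the cost is at least of order $dh^3$.

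**Remark.** In item 2 of the Corollary we do not determine the dependence on $\epsilon$. It lies between $\epsilon^{-1/3}$ and $\epsilon^{-1/2}$.

### 6.2 Proof of Theorem 1

**The bias.** We may assume $F(\pi_h)<\infty$. Suppose that, for some choice of origin and some $D^2\ge1/L$,
$$\pi_h(\|x\|\le10D\sqrt d)\ge1/2.\tag{3}$$
We show that $F(\pi_h)\ge c\,dh^2/(LD^6)$.

Take $P=I$, and let expectations be under $\pi_h$. Put $\beta=(\mathbb E\rho^3)^{1/3}$. Since $h\le D^2$, Lemma 1 and (3) give $\beta\ge c/(D\sqrt d)$. By (F2), $\varphi$ and $Z$ are integrable. Integrating (2) gives
$$\mathbb EZ\ge\mathbb Eb\ge hd^2\beta^3/4.$$

We now move $\pi_h$ inward. For $0\le\lambda\le\frac12\sqrt{hd}$, a change of variables, Lemma 1 and smoothness give
$$0\le F\big((Id-\lambda w)_\#\pi_h\big)\le F(\pi_h)-\lambda\mathbb EZ+\lambda^2\big(L/2+d\beta^2\big).$$
Choose $\lambda=c_1h\sqrt d/(LD^3)$, which is at most $c_1\sqrt{hd}$. Then
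$$\lambda L=\frac{c_1h\sqrt d}{D^3}\le Cc_1hd^2\beta^3,\qquad \lambda d\beta^2\le \frac{c_1hd^{3/2}\beta^2}{D}\le Cc_1hd^2\beta^3.$$
For small $c_1$, it follows that $F(\pi_h)\ge\lambda hd^2\beta^3/8\ge c\,dh^2/(LD^6)$.

It remains to check (3). If $F(\pi_h)\le1$, center $p^*$. Markov's inequality and (F2) then give (3) with $D=\sigma$. If $U$ is strongly convex, place its minimizer at the origin. Then $\mathbb E[\|x'\|^2\mid x]\le(1-mh)^2\|x\|^2+2hd$, so $\mathbb E_{\pi_h}\|x\|^2\le2d/m$. Thus (3) holds with $D^2=1/m$. This proves item 1.

**The number of steps.** Let $h$ attain $k=k(U,\epsilon)$. The Cesàro averages of $(p_{jh})_{j\ge k}$ satisfy $F\le\epsilon$, so they are tight. Any limit point is stationary and satisfies $F\le\epsilon$. Item 1 therefore gives $h^2\le C\epsilon L\sigma^6/d$. Since also $h\le1/L$, it suffices to prove $kh\ge c\sigma^2$.

Normalize $\min U=U(x^*)=0$. Convexity and $\|\nabla U\|^2\le2LU$ give, for all $x,z$,
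$$\|x-h\nabla U(x)-z\|^2\le\|x-z\|^2+2hU(z).$$
Also $\mathbb E_{p^*}U\le\mathbb E_{p^*}\langle\nabla U,x-x^*\rangle=d$. So the chain $(X^j)$ started from $X^0\sim p^*$ satisfies $\mathbb E\|X^k-X^0\|^2\le4khd$. Hence some coordinate $i$, with variance $\sigma_i^2$ under $p^*$, has
$$\mathbb E(X_i^k-X_i^0)^2\le4kh\,\sigma_i^2/\sigma^2.$$

Let $A$ be the half-space where $x_i$ exceeds its median. By (F1) and Chebyshev's inequality at distance $\sigma_i/16$,
$$\mathbb P(X^0\in A,\ X^k\notin A)\le1/16+2^{10}kh/\sigma^2 .$$
If $kh\le2^{-14}\sigma^2$, the start $p_0=2\cdot1_Ap^*$ has $p_{kh}(A)\ge3/4$. Pinsker's inequality then gives $F(p_{kh})\ge1/8>\epsilon$, a contradiction. ∎

### 6.3 Proof of Theorem 2

Here $L=\kappa$ and $g(r)=r+(L-1)(r-a)_+$. Let $r_*$ solve $r_*g(r_*)=d-1$. Evaluating $rg(r)$ at the two endpoints shows that
$$a+a/(2L)\le r_*\le2a.$$
Let $x_s$ and $p_s$ be as in (F5), and put $r_s=\|x_s\|$ and $\nu=L^{-1/2}+h\sqrt d/L$.

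We first show that the radius is concentrated.

**Lemma 4.** For $s\in[0,h]$ and $z\ge0$, we have $\mathbb P(|r_s-r_*|>C\nu+z)\le Ce^{-c\sqrt Lz}$. In particular, the event
$$G_s=\{|r_0-r_*|\le a/(2L),\ |r_s-r_*|\le a/(2L)\}$$
fails with probability at most $Ce^{-cd^{1/3}}$.

Next, only the radial part of the discretization error enters (F5), and that part is small.

**Lemma 5.** For $s\in(0,h)$, $\frac d{ds}F(p_s)\le-\frac12\mathcal I(p_s)+Cdh^2$.

Finally, along this curve $F$ behaves as if it were $L$ strongly convex.

**Lemma 6.** For $s\in[0,h]$, $F(p_s)\le\mathcal I(p_s)/L+Ce^{-cd^{1/3}}$.

**Proof of Theorem 2.** Since $h\ge d^{-10}$, Lemmas 5 and 6 give
$$\frac d{ds}F(p_s)\le-\frac L2F(p_s)+Cdh^2 .$$
As $p_0=p_h=\pi_h$, Grönwall's inequality yields $F(\pi_h)\le Cdh^2/L$.

Now take $h=c\sqrt{L\epsilon/d}$. This lies in the permitted range because $L^3\le d$, and it makes $F(\pi_h)\le\epsilon/2$. Start from any $p_0$ with second moment at most $2d$, which includes every $p_0\le2p^*$. The second moment stays at most $2d$, and synchronous coupling gives $W_2(p_{jh},\pi_h)\le C\sqrt d\,e^{-jh}$.

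For $j\ge1$, the law $p_{jh}$ is a convolution with $N(0,2hI)$. Hence $\sqrt{\mathcal I(p_{jh})}\le\sqrt{d/(2h)}+L\sqrt{2d}\le d^2$. By (F4), $F(p_{jh})\le\epsilon$ for all $j\ge C\log d/h$. ∎

## 7 General Convexity Result

We now allow every convex $U$ and every $h>0$.

### 7.1 Theorem statement and discussion

**Theorem 3.** Let $\pi_h$ be any stationary distribution of (1).

1. If $F(\pi_h)\le1$, then $h\le C\sigma^2(\log d/d)^{1/3}$.
2. If $d_{TV}(\pi_h,p^*)\le10^{-3}$, then $h\le C\sigma^2d^{-1/4}$.
3. If $W_2(\pi_h,p^*)\le\sigma$, then $h\le\sigma^2$.

Theorem 2 with $\kappa=d^{1/3}$ matches item 1 up to the logarithm. The next theorem matches item 2, and matches item 3 up to a logarithm.

**Theorem 4.** Fix $0<\delta\le c$, and let $d$ be sufficiently large in terms of $\delta$. Each of the following holds for some $1$ strongly convex potential with Lipschitz gradient and $\sigma\in[1/3,1]$.

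1. At $h=\frac\delta2d^{-1/4}$, we have $d_{TV}(\pi_h,p^*)\le C\delta$.
2. At $h=\delta^2/(8\log d)$, we have $W_2(\pi_h,p^*)\le2\delta$, while $W_2(\pi_{h/2},p^*)\ge ch^2\sqrt d$.

In the first example, the outward push carries the chain across a thin shell, and a steep wall throws it back. This spreads it evenly over the shell, but it overshoots into the wall too far to be accurate in KL-divergence. In the second example, $\pi_h$ sits just outside the shell that carries $p^*$. Unlike $U_\kappa$, both potentials are tuned to $h$ and have $h>1/L$.

Item 2 also shows that the quantifier "for all $h\le h'$" in [1] matters. A small bias at one stepsize does not imply a small bias at smaller stepsizes.

The proofs are in Sections 8.1 and 8.2.

## 8 Supplementary Materials

**Proof of Lemma 1.** Where $\varphi>0$, we have $\|\nabla\varphi\|=1$ and $0\preceq\nabla^2\varphi\preceq P/\varphi$. Averaging gives the bounds on $w$. The lower bound on $\rho$ is Jensen's inequality. By Anderson's inequality,
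$$\rho^2\le Q_h(\varphi^{-2})\le Q_h(\varphi^{-2})(0)=\frac1{2h(n-2)}\le\frac1{hn}.$$
Item 2 follows because $\|\lambda\nabla w\|_{op}\le1/2$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

For item 3, use $\partial_sQ_s=\Delta Q_s$ and integrate by parts in $s$:
$$Q_h\varphi-\varphi=h\Delta Q_h\varphi-\int_0^hs\,\Delta^2Q_s\varphi\,ds .$$
In the sense of distributions, $\Delta^2\varphi=-(n-1)(n-3)\varphi^{-3}$. Since $n\ge5$, the function $\varphi^{-3}$ is superharmonic. Thus $Q_s\varphi^{-3}\ge Q_h\varphi^{-3}\ge\rho^3$ for $s\le h$, which proves the first claim. Inequality (2) follows because $Q_h\varphi$ is convex:
$$\mathbb E[\varphi(x')\mid x]=Q_h\varphi(x-h\nabla U(x))\ge Q_h\varphi(x)-h\langle\nabla U(x),w(x)\rangle.\qquad∎$$

**Proof of Lemma 2.** Since $\pi_h$ is a convolution with $N(0,2hI)$, it is smooth and positive, and $\log\pi_h+\|x\|^2/(4h)$ is convex. Put $S=-\langle\nabla\log\pi_h,w\rangle-\nabla\cdot w$. For $|\lambda|\le\frac12\sqrt{hn}$, let
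$$\Phi_\lambda=Id+\lambda w,\qquad J_\lambda=\frac{(\pi_h\circ\Phi_\lambda)\det\nabla\Phi_\lambda}{\pi_h}.$$
Then $(\Phi_\lambda)_\#(J_\lambda\pi_h)=\pi_h$. The convexity above and Lemma 1 give
$$\log J_\lambda\ge-\lambda S-2\lambda^2/h.$$
In particular, $\mathbb E_{\pi_h}e^{-\lambda S}\le e^{2\lambda^2/h}$. Taking $\lambda=-\Lambda\sqrt h/4$ shows that $G=\{S\le\Lambda/\sqrt h\}$ has $\pi_h(G^c)\le e^{-\Lambda^2/8}$.

Now take $\lambda=\sqrt h/\Lambda$ and $\Phi=\Phi_\lambda$. On $G$ we have $J_\lambda\ge e^{-3}$, which gives the bound on the push-forward. Because $U$ is convex, so is $\ell+\|x\|^2/(4h)$. Hence
$$\ell\circ\Phi-\ell\ge\lambda(Z-S)-\lambda^2/(4h).$$
Solving for $Z$ on $G$ proves the lemma. ∎

**Proof of Lemma 3.** Let $X=ye_1+\sqrt{2s}\,\xi$. Item 1 is Gaussian concentration. Item 2 follows from $\mathbb EY^2=y^2+2sd$ and $\operatorname{Var}Y\le2s$.

The function $q_s$ extends to an even, convex, 1-Lipschitz function, so $0\le q_s'\le1$. Moreover,
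$$1-q_s'(y)=\tfrac12\mathbb E\|\hat X-e_1\|^2\le2\mathbb E\|X-ye_1\|^2/y^2=4sd/y^2.$$
The Poincaré inequality bounds the variance in item 3 by $2s\,\mathbb E\|\hat X-e_1\|^2$.

For item 4, Gaussian integration by parts gives $\mathbb E\psi'(Y)=\mathbb E[\psi(Y)H]$, where $H=\langle\hat X,\xi\rangle/\sqrt{2s}-(d-1)/Y$. A second integration by parts gives
$$\mathbb EH^2=\frac1{2s}+(d-1)\mathbb EY^{-2}\le\frac2s.$$
So $|\mathbb E\psi'(Y)|\le\sqrt{2/s}\,\|\psi\|_\infty$ for all test functions $\psi$. ∎

**Proof of Lemma 4.** The map $M_h$ is a nondecreasing contraction of $[0,\infty)$, with slope at most $1-hL$ on $[a,\infty)$. Let $\bar r$ be its fixed point. Lemma 3 and $r_*g(r_*)=d-1$ give, for $s\le h$,
$$0\le M_s(r_*)-r_*\le\frac{s^2g(r_*)^2+2s}{2r_*}\le ChL\nu.\tag{4}$$
Therefore $0\le\bar r-r_*\le C\nu$.

Let $\theta=\sqrt L/4$. Since $\bar r-a\ge L^{-1/2}$, whenever $\theta|r-\bar r|\ge2$ we have
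$$\theta|M_h(r)-\bar r|\le\theta|r-\bar r|-4h\theta^2 .$$
Also, $\cosh(z-\eta)\le e^{-\eta/2}\cosh z$ for $z\ge2$ and $0\le\eta\le1$. By item 1 of Lemma 3, for every $r_0$,
$$\mathbb E[\cosh\theta(r_h-\bar r)\mid r_0]\le e^{-h\theta^2}\cosh\theta(r_0-\bar r)+(e^{h\theta^2}-e^{-h\theta^2})\cosh2 .$$
Stationarity gives $\mathbb E\cosh\theta(r_0-\bar r)\le(1+e^{h\theta^2})\cosh2\le C$. This proves the tail bound at $s=0$.

For other $s$, (4) gives $|M_s(r_0)-r_*|\le|r_0-r_*|+C\nu$, and Lemma 3 controls $r_s-M_s(r_0)$. Finally, $C\nu\le a/(4L)$ when $h\le c$, so the last claim follows by taking $z=a/(4L)$. ∎

**Proof of Lemma 5.** By symmetry, $\nabla\log(p_s/p^*)(x_s)=\ell'\hat x_s$ for a scalar $\ell'=\ell'(r_s)$. Put
$$y=r_0-sg(r_0),\qquad \gamma=1-\langle\hat x_0,\hat x_s\rangle,\qquad N=\langle\sqrt{2s}\,\xi,\hat x_s\rangle=r_s-y(1-\gamma).$$
The last term in (F5) is $\mathbb E[\ell'E]$, where $E=g(r_s)-g(r_0)+g(r_0)\gamma$. Tweedie's formula, $\mathbb E[\sqrt{2s}\,\xi\mid x_s]=-2s\nabla\log p_s(x_s)$, gives
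$$\mathbb E[N-2sg(r_s)\mid x_s]=-2s\ell'.\tag{5}$$

Let $E'=E-L(N-2sg(r_s))$. We claim that $\|E'\|_{L^2}\le Ch\sqrt d$. The fourth moment of $E'$ is at most polynomial in $d$, so $G_s^c$ contributes at most $Ce^{-cd^{1/3}}$. On $G_s$, both radii are at least $a$, where $g$ is affine with slope $L$. Thus, on $G_s$,
$$E'=L\big(2sg(r_s)-sg(r_0)-y\gamma\big)+g(r_0)\gamma .$$

On this event, $y\ge a/2$ and $g(r_0)\le5a$. The law of cosines gives
$$y\gamma=\frac{2s\|\xi\|^2-(r_s-y)^2}{2r_s}.$$
Below, $O(\cdot)$ denotes a bound in $L^2$ on $G_s$. We have $\|\xi\|^2=d-1+O(\sqrt d)$. Lemma 4 gives $r_0,r_s=r_*+O(\nu)$. Lemma 3 gives $0\le q_s(y)-y\le sd/y$, and hence $(r_s-y)^2=O(h+h^2d)$. It follows that each of $y\gamma$, $sg(r_0)$ and $sg(r_s)$ equals
$$s(d-1)/r_*+O(hL\nu).$$
The leading terms cancel in the bracket, and $g(r_0)\gamma\le10\,y\gamma=O(h\sqrt d)$. Hence
$$E'=O(hL^2\nu+h\sqrt d)=O(hL^{3/2}+h^2L\sqrt d+h\sqrt d)=O(h\sqrt d),$$
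using $L^3\le d$ and $hL\le1$. This proves the claim. By (F5) and (5),
$$\frac d{ds}F(p_s)\le-(1+2sL)\,\mathcal I(p_s)+Ch\sqrt{d\,\mathcal I(p_s)},$$
and Young's inequality finishes the proof. ∎

**Proof of Lemma 6.** Identify rotation invariant measures with their radial laws. Let $\tilde p\propto e^{-\tilde V}$, where $\tilde V=V+\frac{L-1}2(a-r)_+^2$. Then $\tilde V''\ge L$ on $(0,\infty)$, and $\tilde p\le p^*/p^*(r\ge a)$. The Bakry–Émery criterion [18] gives
$$F(p_s)\le\mathrm{KL}(p_s\|\tilde p)-\log p^*(r\ge a)\le\frac{\mathcal I(p_s)}L+La^2\,\mathbb P(r_s<a)-\log p^*(r\ge a).$$
Lemma 4 bounds the middle term.

For the last term, convexity gives $V(a-z)-V(a)\ge V(r_*-z)-V(r_*)$ for $z\ge0$. Integrating over $z$ yields $p^*(r<a)\le e^{V(r_*)-V(a)}\le e^{-a^2/(8L)}$. ∎

### 8.1 Proof of Theorem 3

Translate and rescale so that $p^*$ is centered and $\sigma=1$. Item 3 is immediate, since
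$$\sqrt{2hd}\le\sqrt{\operatorname{tr}\operatorname{Cov}\pi_h}\le\sqrt d+W_2(\pi_h,p^*).$$

Under the hypothesis of item 1 or item 2, condition (3) holds with $D=1$. By Anderson's inequality, its left side is at most $\mathbb P(2h\|\xi\|^2\le100d)$. Hence $h\le100$. Below, $x\sim\pi_h$ and $x'$ is given by (1).

**Item 1.** Take $P=I$, $\Lambda=10\sqrt{\log d}$ and $R=d^{10}$, and let $G,K$ be as in Lemma 2. Since $\mathbb E|\ell|\le F(\pi_h)+2\le3$, we have $\mathbb E[1_GK]\le C\Lambda/\sqrt h$.

The gradient may be arbitrarily large outside $G$, so we truncate. Write $\varphi=\varphi_1+\varphi_2$, with $\varphi_1=\min(\varphi,R)$. Both $Q_h\varphi_1$ and $Q_h\varphi_2$ are nondecreasing functions of the norm. So any decrease of $Q_h\varphi_1$ under the gradient step is at most the decrease of $Q_h\varphi$. By convexity of $Q_h\varphi$,
$$Q_h\varphi_1(x-h\nabla U(x))\ge Q_h\varphi_1(x)-h\langle\nabla U,w\rangle_+ .$$
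On $G$ we have $\langle\nabla U,w\rangle_+\le\nabla\cdot w+K$. Lemma 1 then gives, on $G$,
$$\mathbb E[\varphi_1(x')\mid x]-\varphi_1(x)\ge hb-hK-(Q_h\varphi_2-\varphi_2).$$
Outside $G$, the left side is at least $-R$. Its expectation is zero, and $Q_h\varphi_2\ge\varphi_2$ by convexity. Therefore
$$h\,\mathbb E[1_Gb]\le C\Lambda\sqrt h+R\,\pi_h(G^c)+\mathbb E[Q_h\varphi_2-\varphi_2].$$

The second term on the right is at most $d^{-5/2}$. By (F1) and (F2), $\pi_h(\|x\|>R/2)\le C\sqrt d/R$. So the third term is at most
$$\sqrt{2hd}\;\mathbb P(\|x+\sqrt{2h}\,\xi\|>R)^{1/2}\le Cd^{-4}.$$
By (3) and Lemma 1, the left side is at least $ch^2\sqrt d$. Hence $ch^2\sqrt d\le C\sqrt{h\log d}+d^{-2}$, which proves item 1.

**Item 2.** Let $P$ project onto eigenvectors for the $n=\lceil d/2\rceil$ smallest eigenvalues of $\operatorname{Cov}(p^*)$. These eigenvalues are at most $2$. Put $r=\varphi(x)$ and $r'=\varphi(x')$, and consider four events.

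- **$Z(x)\le40/\sqrt h$.** We have $\pi_h(|\ell|>1)\le3\,d_{TV}(\pi_h,p^*)$. So by Lemma 2 with $\Lambda=10$, this fails with probability at most $0.07$.
- **$r'\ge\mathbb E[r'\mid x]-C\sqrt h$.** By Gaussian concentration, this fails with probability at most $0.01$.
- **$r'^2\ge hn$.** By Anderson's inequality, this fails with probability at most $0.01$.
- **Both $r^2$ and $r'^2$ are within $C\sqrt d$ of $\mathbb E_{p^*}\varphi^2$.** By (F3) and the total variation bound, this fails with probability at most $0.04$.

Fix an outcome in all four events, and let $A^2=r^2+2hn\le Cd$. By (2) and Lemma 1,
$$r'-r\ge hb-C\sqrt h,\qquad hb\ge ch^2d^2/A^3 .$$
If $hb\le2C\sqrt h$, then $h\le C'd^{-1/3}$ and we are done. Otherwise $r'-r\ge hb/2$. Since $r+r'\ge A/2$,
$$C\sqrt d\ge r'^2-r^2\ge hbA/4\ge ch^2d .$$
Thus $h\le Cd^{-1/4}$. ∎

### 8.2 Proof of Theorem 4

Write $u=r-a$, and write $u'$ for its value after one step. Put $y(r)=r-hg(r)$ and $\zeta=1/d$. The notation $o(1)$ refers to $d\to\infty$ with $\delta$ fixed.

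In both examples, $g(r)-r$ is nondecreasing, Lipschitz, and zero near the origin. So $U$ is $1$ strongly convex with Lipschitz gradient. The bounds on $V'$ below show that $\sigma\to1/2$.

**Lemma 7.** Suppose that $M_h(r)-a\ge v_0+\min(u,0)$ for all $r$, where $v_0\ge2\sqrt h$. Then $\pi_h(u<0)\le2e^{-v_0^2/(4h)}$.

**Proof.** Let $\theta=v_0/(2h)$ and $B=\mathbb E_{\pi_h}e^{-\theta u}<\infty$. Stationarity and Lemma 3 give $B\le e^{-v_0^2/(4h)}(1+B)$. Hence $\pi_h(u<0)\le B\le2e^{-v_0^2/(4h)}$. ∎

**Proof of item 1.** Let $\chi(z)=\min\{1,z_+/\zeta\}$ and
$$g(r)=r+3a\,\chi(u+\zeta)+\frac\delta h\,\chi(u-\delta).$$

*The target.* For $u\in[0,\delta]$ we have $0\le V'\le5\delta+1/a$. For $u\le-\zeta$ we have $V'\le-2a$, and for $u\ge\delta+\zeta$ we have $V'\ge\delta/h$. On the two remaining intervals, $V$ changes by $o(1)$. So under $p^*$, the law of $u$ is within $C\delta^2+o(1)$ of the uniform law on $[0,\delta]$ in total variation.

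*The location of the chain.* Let $y_0=y(a)=a(1-4h)$ and $v=q_h(y_0)-a$. Lemma 3 gives $v=8h^2a+o(1)=\delta^2+o(1)$. For $u\ge0$,
$$y(r)=y_0+(1-h)u-\delta\chi(u-\delta)\ge y_0-h\delta.\tag{6}$$
For $u<0$, we have $y(r)\ge y_0+u$. So Lemma 7 applies with $v_0=v/2$, and $\pi_h(u<0)$ decays faster than any power of $d$.

By (6), $0\le M_h-a\le3\delta$ for $0\le u\le2\delta$, and $0\le M_h-a\le u-\delta/2$ for $u\ge2\delta$. For $u<0$, we have $|M_h-a|\le Ca$. Inserting these bounds into the stationary inequality $\mathbb Eu^2\le\mathbb E(M_h-a)^2+2h$ gives $\mathbb E|u|\le C\delta+o(1)$.

*The chain as a noisy rotation.* Define $\eta$ by
$$u'=u+v-\delta1_{\{u>\delta\}}+\sqrt{2h}\,\xi_1+\eta,\tag{7}$$
where $\xi_1=\langle\xi,\hat x\rangle$ is standard normal and independent of $x$. We claim that $\mathbb E|\eta|\le Ch$. For $u\ge0$ outside $[\delta,\delta+\zeta]$, equation (6) and item 3 of Lemma 3 give $\mathbb E[|\eta|\mid u]\le Ch(1+u)$. By item 4 of Lemma 3, the interval $[\delta,\delta+\zeta]$ has probability at most $\zeta\sqrt{2/h}=o(h)$. The event $u<0$ is negligible. This proves the claim.

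Taking expectations in (7) gives $\pi_h(u>\delta)=\delta+o(1)$. It remains to show that $u$ modulo $\delta$ is nearly uniform.

Let $\omega_j=2\pi j/\delta$ and $c_j=\mathbb Ee^{i\omega_ju}$. By (7), $|c_j|\le e^{-h\omega_j^2}|c_j|+Ch|\omega_j|$. So for $j\ne0$,
$$|c_j|\le C\big(\delta/|j|+h|j|/\delta\big).$$
Add an independent $N(0,2\tau^2)$ variable to $u$, with $\tau=h^{3/5}$. By item 4 of Lemma 3, this changes the law of $u$ by at most $C\tau/\sqrt h=o(1)$ in total variation. By Parseval's identity, the $\chi^2$-divergence of the sum modulo $\delta$ from the uniform law is
$$\sum_{j\ne0}|c_j|^2e^{-2\tau^2\omega_j^2}\le C\delta^2+C\delta h^2/\tau^3=C\delta^2+o(1).$$
Combining these estimates gives $d_{TV}(\pi_h,p^*)\le C\delta$. ∎

**Proof of item 2.** Let $y_0\ge0$ solve $q_h(y_0)=a+\delta$. It exists because $q_h(0)\le\sqrt{2hd}<a$. By Lemma 3,
$$y_0^2\le(a+\delta)^2-2h(d-1).\tag{8}$$
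Since $h^2a\to\infty$, this gives $y_0\le a(1-4h-4h^2)$ for large $d$. Define
$$g(r)=r\quad(u\le-\zeta),\qquad g(r)=(r-y_0)/h\quad(u\ge0),$$
and interpolate linearly in between. Then $V'\le-2a$ for $u\le-\zeta$, and $V'\ge4ah$ for $u\ge0$. Hence $\mathbb E_{p^*}u^2=o(1)$.

*Stepsize $h$.* For $u\ge0$ we have $M_h=a+\delta$. For $u<0$ we have $y(r)\ge y_0+u$ and $|M_h-a|\le Ca$. Lemma 7 with $v_0=\delta$ gives $\pi_h(u<0)\le2d^{-2}$. Therefore
$$\mathbb E_{\pi_h}u^2\le\delta^2+2h+C/d.$$
Coupling the two laws so that they share a direction gives $W_2(\pi_h,p^*)\le2\delta$.

*Stepsize $h/2$.* For $u\ge0$, the gradient step leads to radius $(r+y_0)/2$. By Lemma 3 and (8),
$$M_{h/2}(r)^2-r^2\le\frac{(a+\delta)^2-r^2}2+h-\frac{(r-y_0)^2}4\le-3h^2a^2 .$$
For $u\le-\zeta$, Lemma 3 gives $M_{h/2}(r)^2\ge r^2+2ha^2$. Thus $|M_{h/2}(r)-r|\ge h^2a$ whenever $|u|\le a/2$ and $u\notin[-\zeta,0]$.

By Lemma 3, the interval $[-\zeta,0]$ has probability $o(1)$ under $\pi_{h/2}$, and the noise in the radius has size $O(\sqrt h)$. So $\max(|u|,|u'|)\ge h^2a/4$ with probability $1-o(1)$. By stationarity,
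$$\pi_{h/2}(|u|\ge h^2a/4)\ge1/2-o(1).$$
Since $u$ is 1-Lipschitz in $x$ and $\mathbb E_{p^*}u^2=o(1)$, we conclude that $W_2(\pi_{h/2},p^*)\ge ch^2\sqrt d$. ∎
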